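# Moral hazard with a Planner: on the limits of the advantage of Pareto optimal advice

Claude

*Autonomous unpublished manuscript*

**Abstract:** In an example with two risk-neutral Agents, Mastrolia showed that a Principal can benefit from a Planner with equal Pareto weights, and that she loses when the weights are extreme. We study what remains of this conclusion for $N\ge2$ Agents with separable utilities who are strictly risk averse at their reservation wage. The drift is linear in the efforts and the costs are strongly convex.

For a risk-neutral Principal, we characterize the continuous functions of the weights that are uniform limits, over all such economies, of the ratio of her value to the first best. Apart from taking values in $[0,1]$, they obey only a lower bound on the boundary of the simplex. It follows that the supremum of her value over Planners is at least $1-1/N$ times her value without a Planner, and that this constant is optimal.

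For a Principal with exponential or linear utility, we show that the gain per unit of time from adding a Planner can approximate any continuous function of the weights. This already happens in linear-quadratic models with piecewise constant coefficients and a short horizon.

**Key words:** Moral hazard, Pareto weights, Nash equilibrium, relative performance evaluation.

## 1 Introduction

Consider an agency which finances a consortium of firms. It signs a contract with each firm and observes the results, but not the work. The firms may choose their efforts separately, or a coordinator may divide the work among them. The coordinator serves the firms rather than the agency, and may care more about some firms than others. Two questions arise.

- **a.** How much can the agency lose from the presence of a coordinator?
- **b.** Which coordinators should it prefer? In particular, is an impartial one better than a partial one?

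These are questions of moral hazard with several Agents, a subject which goes back to Holmström [7]. The continuous-time theory began with Holmström and Milgrom [8] and was developed by Sannikov [17] and by Cvitanić, Possamaï and Touzi [2]. Élie and Possamaï [5] treated Agents who play a Nash equilibrium.

Mastrolia [14] introduced the coordinator, called the *Planner*, who maximizes a sum of the Agents' utilities with weights $\lambda$. Write $V(\lambda)$ for the resulting value of the Principal and $V^{NA}$ for her value under Nash play. In a linear-quadratic example with two risk-neutral Agents, [14, Proposition 5.2] and its proof show that
$$\Lambda:=\{\lambda:\ V(\lambda)\ge V^{NA}\}$$
contains the equal weights and excludes the two extreme ones.

Cooperation and competition have also been compared in static models. Holmström and Milgrom [9], Ramakrishnan and Thakor [16] and Itoh [11] found that cooperation helps the Principal when the noises are weakly correlated. It hurts her when they are strongly correlated, because it undermines relative performance evaluation. We refer to [6] for a survey, and to [1, 4] for cooperating Agents in continuous time.

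The closest work on the role of the weights is by Prescott and Townsend [15], continued in [12]. They show that inequality inside a risk-sharing group favours the group over relative performance contracts. We use all of these economic mechanisms. To our knowledge, the possible shapes of $\lambda\mapsto V(\lambda)$ have not been determined in any of these models.

We fix preferences under which the Agents are strictly risk averse at their reservation wage, however slightly, and we let the technology vary.

- Question **a.** is answered for a risk-neutral Principal. Theorem 3.1 describes exactly the continuous uniform limits of $V(\cdot)/V^{FB}$, where $V^{FB}$ is the first-best value. In particular $\sup_\lambda V(\lambda)\ge(1-1/N)V^{NA}$, and the constant is optimal. No fixed Planner guarantees a positive fraction of $V^{NA}$.
- Question **b.** has no general answer. By Theorem 4.1, $(V(\cdot)-V^{NA})/T$ can be uniformly close to any continuous function, in a linear-quadratic model with piecewise constant coefficients and a short horizon $T$. Thus $\Lambda$ may be empty, may contain the extreme weights but not the equal ones, or may have arbitrarily many components.

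These statements are in the spirit of the theorems of Sonnenschein, Mantel and Debreu on excess demand [18, 13, 3], although the proofs are unrelated. All our upper bounds hold over general path-dependent contracts.

Section 2 presents the Economy. Section 3 contains the lower bound and the characterization, and Section 4 treats the linear-quadratic model. Appendix A gives the incentive conditions, and Appendices B and C contain the technical proofs.

## 2 The Economy

There are $N\ge2$ Agents. We write
$$\Delta=\Big\{\lambda\in[0,1]^N:\ \sum_j\lambda_j=1\Big\},\qquad \Delta^\circ=\Delta\cap(0,1)^N,\qquad \mathbf 1=(1,\dots,1)^\top.$$
The following preferences are fixed throughout.

**Assumption 2.1.** The utility $U_j:\mathbb R\to\mathbb R$ of Agent $j$ is concave and $C^2$, with $U_j'>0$ and
$$U_j(0)=0,\qquad U_j'(0)=1,\qquad \rho_j:=-U_j''(0)>0.$$
His reservation utility is $0$. The Principal has utility $U_P(x)=(1-e^{-R_Px})/R_P$ with $R_P\ge0$, read as $U_P(x)=x$ when $R_P=0$.

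The normalizations measure wages from the reservation wage and fix the units of the weights. They imply $U_j(x)\le x$ and $U_P(x)\le x$.

### 2.1 Impact of the actions of the Agents

An *economy* consists of:

- a horizon $T>0$, a dimension $d$ and a revenue vector $\ell\in\mathbb R^d$;
- closed convex action sets $A_j\subset\mathbb R^{d_j}$ containing $0$;
- continuous, strongly convex costs $k_j:A_j\to[0,\infty)$ of at most quadratic growth, with $k_j(0)=0$;
- deterministic piecewise constant matrices $B_j(t)\in\mathbb R^{d\times d_j}$ and $\Sigma(t)\in\mathbb R^{d\times d}$, with $\Sigma(t)$ invertible.

Let $W$ be a $d$-dimensional Brownian motion with its completed filtration, and let $X=\int_0^\cdot\Sigma\,dW$. An *action* is a predictable process $a=(a^j)_j$ with values in $A=\prod_jA_j$ such that $\int_0^T|a_t|^2dt$ has all exponential moments. Under the corresponding Girsanov measure $\mathbb P^a$,
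$$dX_t=b(t,a_t)\,dt+\Sigma(t)\,dW^a_t,\qquad b(t,a):=\sum_jB_j(t)a^j,$$
where $W^a$ is a Brownian motion.

A *contract* is an $\mathcal F_T$-measurable vector $\xi=(\xi^j)_j$ such that each $U_j(\xi^j)$ has all moments. With $K^j(a)=\int_0^Tk_j(a^j_t)dt$, the payoffs are
$$J^j(\xi,a)=\mathbb E^a\big[U_j(\xi^j)-K^j(a)\big],\qquad J^P(\xi,a)=\mathbb E^a\Big[U_P\Big(\ell\cdot X_T-\sum_j\xi^j\Big)\Big]\in[-\infty,\infty).$$

### 2.2 First best, Nash equilibrium and the Planner

A pair $(\xi,a)$ is *feasible* if $J^j(\xi,a)\ge0$ for every $j$. We consider three suprema of $J^P$.

- $V^{FB}$ is taken over all feasible pairs.
- $V^{NA}$ is taken over the feasible pairs in which $a$ is a Nash equilibrium for the payoffs $J^j(\xi,\cdot)$.
- $V(\lambda)$, for $\lambda\in\Delta^\circ$, is taken over the feasible pairs in which $a$ maximizes $\sum_j\lambda_jJ^j(\xi,\cdot)$.

The null pair is allowed in all three cases.

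**Remark 2.1.** This is the model of [14] with linear drift and no appetence terms. Participation is evaluated at the action played, as in the solution given there. We leave the dimensions and the shape of the action sets free. This freedom is used in Section 3 but not in Section 4.

## 3 The general problem of a risk-neutral Principal

In this section $R_P=0$, so that $V(\lambda)$ and $V^{NA}$ lie in $[0,V^{FB}]$. Proposition 3.1 and Theorem 3.1 are proved in Appendix B.

### 3.1 A lower bound which does not depend on the noise

**Proposition 3.1.** *Let $R_P=0$. In every economy there are numbers $F_j\ge0$, independent of $\Sigma$, such that $V^{FB}=\sum_jF_j$ and*
$$\limsup_{\Delta^\circ\ni\lambda'\to\lambda}V(\lambda')\ \ge\sum_{j:\,\lambda_j=0}F_j\qquad\text{for every }\lambda\in\Delta.$$

Here $F_j$ is the first-best surplus produced by Agent $j$. To obtain it, the Principal gives a very small stake in the output to an Agent whom the Planner favours. This costs almost no risk premium, yet it leads the Planner to order first-best efforts from the Agents with very small weights. The proposition is a quantitative form, in this model, of the effect of inequality found in [15].

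### 3.2 Characterization of the possible values

The next result shows that there is no other restriction.

**Theorem 3.1.** *Let $R_P=0$ and let $\varphi:\Delta\to\mathbb R$ be continuous. The following are equivalent.*

*(i) For every $\varepsilon>0$ there is an economy with $V^{FB}>0$ and*
$$\sup_{\lambda\in\Delta^\circ}\Big|\frac{V(\lambda)}{V^{FB}}-\varphi(\lambda)\Big|\le\varepsilon.$$

*(ii) There is $s\in\Delta$ such that, with an empty sum equal to $0$,*
$$\sum_{j:\,\lambda_j=0}s_j\ \le\ \varphi(\lambda)\ \le\ 1\qquad\text{for all }\lambda\in\Delta.$$

*Under (ii), the economy in (i) can be chosen so that also $V^{NA}\ge(1-\varepsilon)V^{FB}$. It can have any prescribed horizon, constant coefficients, $d=N+1$, diagonal $\Sigma$, compact polytopes as action sets and polynomial costs.*

For two Agents, with $\varphi$ viewed as a function of $\lambda_1$, condition (ii) says that $0\le\varphi\le1$ and $\varphi(0)+\varphi(1)\ge1$.

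**Corollary 3.1 (Cost of adding a Planner).** *Let $R_P=0$ and $\varepsilon>0$.*

*(i) In every economy, $\sup_{\lambda\in\Delta^\circ} V(\lambda)\ge(1-\frac1N)V^{FB}\ge(1-\frac1N)V^{NA}$.*

*(ii) There is an economy with $V^{NA}>0$ and $V(\lambda)\le(1-\frac1N+\varepsilon)V^{NA}$ for all $\lambda\in\Delta^\circ$.*

*(iii) For every compact $K\subset\Delta^\circ$, there is an economy with $V^{NA}>0$ and $V\le\varepsilon V^{NA}$ on $K$.*

*Proof.* For (i), apply Proposition 3.1 at the vertex $\lambda_i=1$, where $F_i=\min_jF_j$. For (ii), apply Theorem 3.1 with $s=\mathbf 1/N$ and $\varphi\equiv1-1/N$. For (iii), take a continuous $\varphi:\Delta\to[0,1]$ equal to $0$ on $K$ and to $1$ on $\Delta\setminus\Delta^\circ$. ∎

**Interpretation of the construction.** Each Agent has visible activities, and a production which is observed with a large noise. The Principal can control the total of the visible activities. Up to capacity constraints, the Planner divides this total in inverse proportion to the weights, so the individual workloads encode $\lambda$. The costs are chosen so that the cheapest production compatible with these workloads is about $\varphi(\lambda)$. The main difficulty is to show that no other contract does better, uniformly up to the boundary of $\Delta$.

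## 4 Application to a linear-quadratic model

The costs used in Theorem 3.1 are tailored to $\varphi$, and in those economies the Planner is never noticeably better than Nash play. We now show that gains and losses can both be prescribed with quadratic costs, for any $R_P\ge0$.

### 4.1 The model and the main result

A *block* is a pair $(\alpha,C)$ with $\alpha\in(0,\infty)^N$ and $C$ a symmetric positive definite $N\times N$ matrix. A list of $n$ blocks and a horizon $T$ define a *linear-quadratic economy* as follows. Take $d=N$, $\ell=\mathbf 1$, $A_j=\mathbb R$ and $k_j(a)=a^2/2$. Cut $[0,T]$ into $n$ equal intervals, one for each block. On the interval of $(\alpha,C)$,
$$dX^j_t=\alpha_ja^j_t\,dt+(C^{1/2}dW^a_t)^j.$$
Each Agent thus acts on his own project only.

**Theorem 4.1.** *Let $R_P\ge0$, let $\psi:\Delta\to\mathbb R$ be continuous and let $\varepsilon>0$. There are a finite list of blocks and $T_0>0$ such that, for every $T\le T_0$,*
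$$\sup_{\lambda\in\Delta^\circ}\Big|\frac{V(\lambda)-V^{NA}}{T}-\psi(\lambda)\Big|\le\varepsilon.$$

Taking $\psi=\pm1$ on $K_\pm$ and $\varepsilon=1/2$ gives the following.

**Corollary 4.1.** *For any disjoint closed sets $K_+,K_-\subset\Delta$, there is a linear-quadratic economy in which $V>V^{NA}$ on $K_+\cap\Delta^\circ$ and $V<V^{NA}$ on $K_-\cap\Delta^\circ$.*

**Remark 4.1.** A short horizon amounts to small stakes. By a change of time, horizon $T$ with blocks $(\alpha,C)$ gives the same values as horizon $1$ with blocks $(\sqrt T\alpha,TC)$.

**Remark 4.2.** Both theorems fail for risk-neutral Agents. If $U_j(x)=x$ for all $j$, the contracts $\xi^j=\ell\cdot X_T/N+\text{constant}$ make the equal-weight Planner maximize the total surplus, and they leave no risk to the Principal. Hence $V(\mathbf 1/N)=V^{FB}$ in every economy.

### 4.2 Problem of the Principal on a short horizon

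Fix a block and write $|z|_C^2=z\cdot Cz$ and $\rho_0=R_P$. For sensitivities $z=(z^1,\dots,z^N)\in(\mathbb R^N)^N$, put $z^0=\mathbf 1-\sum_{j\ge1}z^j$ and
$$g(z,a)=\alpha\cdot a-\frac12|a|^2-\frac12\sum_{j=0}^N\rho_j|z^j|_C^2.$$
By Lemma A.1, the responses to $z$ without and with a Planner are the linear maps
$$a^{NA}(z)_i=\alpha_iz^i_i,\qquad a^\lambda(z)_i=\frac{\alpha_i}{\lambda_i}\sum_{j=1}^N\lambda_jz^j_i.$$
For $\bullet\in\Delta^\circ\cup\{NA\}$, let $h^\bullet=\max_zg(z,a^\bullet(z))$, and let $V^\bullet$ be the corresponding value of the Principal. The next result is proved in Appendix C.

**Proposition 4.1.** *For a fixed list of blocks, $V^\bullet/T$ converges as $T\to0$ to the average of $h^\bullet$ over the list. The convergence is uniform in $\bullet\in\Delta^\circ\cup\{NA\}$.*

To compute $h^\bullet$, set
$$\theta=(1/\rho_j)_{1\le j\le N},\qquad\Theta=\operatorname{diag}(\theta),\qquad P=\Theta^{-1}+R_P\mathbf 1\mathbf 1^\top,\qquad p=\frac{R_P\,\theta}{1+R_P\,\mathbf 1\cdot\theta}.$$
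Then $P$ is positive definite and $\Theta^{-1}P^{-1}=I-\mathbf 1p^\top$. Define also
$$\hat\lambda=\Theta^{-1}P^{-1}\lambda=\lambda-(p\cdot\lambda)\mathbf 1,\qquad q(\lambda)=\lambda\cdot P^{-1}\lambda>0.$$

Write $z^j=p_j\mathbf 1+\zeta^j$. Since $\rho_jp_j=R_P(1-\mathbf 1\cdot p)$, the terms linear in $\zeta$ cancel and
$$\sum_{j=0}^N\rho_j|z^j|_C^2=c_0+Q(\zeta),\qquad Q(\zeta):=\sum_{j,l=1}^NP_{jl}\,\zeta^j\cdot C\zeta^l,$$
where $c_0$ does not depend on $\zeta$. Hence $2h^\bullet=|\alpha|^2-c_0-\mathcal L^\bullet$, with
$$\mathcal L^{NA}=\min_\zeta\Big\{\sum_i\alpha_i^2(1-p_i-\zeta^i_i)^2+Q(\zeta)\Big\},\tag{4.1}$$
$$\mathcal L^\lambda=\min_{x\in\mathbb R^N}\Big\{\sum_i\alpha_i^2x_i^2+\frac{|\hat\lambda-(\lambda_ix_i)_i|_C^2}{q(\lambda)}\Big\}.\tag{4.2}$$
To see (4.2), note that $a^\lambda(z)_i=\alpha_i(1-x_i)$ for all $i$ exactly when $\sum_j\lambda_j\zeta^j=\hat\lambda-(\lambda_ix_i)_i$. The minimum of $Q$ under a constraint $\sum_j\lambda_j\zeta^j=w$ is $|w|_C^2/q(\lambda)$. This follows by applying the Cauchy–Schwarz inequality to each coordinate of the vectors $C^{1/2}\zeta^j$.

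Formula (4.2) is jointly continuous in $\lambda\in\Delta$ and in the positive semidefinite matrix $C$. We call
$$G(\lambda):=\tfrac12(\mathcal L^{NA}-\mathcal L^\lambda)$$
the *gain* of the block. It equals $h^\lambda-h^{NA}$ on $\Delta^\circ$.

### 4.3 Comparison with the no-Planner model

Let $\mathcal K$ be the closure, for the uniform norm on $\Delta$, of the finite averages of gains. Replacing $(\alpha,C)$ by $(\sqrt t\alpha,tC)$ multiplies $G$ by $t>0$. Therefore $\mathcal K$ is a closed convex cone.

**Lemma 4.1 (A gain common to all Planners).** *The constant function $1$ belongs to $\mathcal K$.*

*Proof.* Take $C=\Theta P\Theta$ and $\alpha=m\mathbf 1$, and let $m\to\infty$. We have $|\hat\lambda|_C^2=q(\lambda)$, so $x=0$ gives the value $1$ in (4.2). The minimizer therefore satisfies $|x|\le1/m$, and $\mathcal L^\lambda\to1$ uniformly on $\Delta$.

Since $Q$ is positive definite, $\mathcal L^{NA}$ converges to
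$$Q_*:=\min\{Q(\zeta):\ \zeta^i_i=1-p_i\text{ for all }i\}.$$
View $\zeta$ as the matrix with columns $\zeta^j$, so that $Q(\zeta)=\|C^{1/2}\zeta P^{1/2}\|^2$ for the Frobenius norm. Put $u=1-\mathbf 1\cdot p\in(0,1]$. Under the constraint, the Cauchy–Schwarz inequality gives
$$(N-1+u)^2=(\operatorname{Tr}\zeta)^2\le Q(\zeta)\operatorname{Tr}(C^{-1}P^{-1}).$$
Moreover $C^{-1}P^{-1}=(I-\mathbf 1p^\top)^2$ has trace $N-1+u^2$. Since $N\ge2$ and $u>0$,
$$Q_*\ge\frac{(N-1+u)^2}{N-1+u^2}>1.$$
So $G$ converges uniformly to the positive constant $(Q_*-1)/2$. ∎

**Lemma 4.2 (Losses due to a common shock).** *For $\beta\in(0,\infty)^N$ and $1\le i\le N$, let $\phi_{i,\beta}(\lambda)=\lambda_i^2/\sum_j\beta_j\lambda_j^2$. Then $-\phi_{i,\beta}\in\mathcal K$.*

*Proof.* For $v\in(0,\infty)^N$ and $\sigma,\eta>0$, take
$$\alpha_j=v_j/\sqrt{\beta_j},\qquad C=\sigma^2vv^\top+\eta I.$$
Since $N\ge2$, for each $j$ there is $\zeta^j\perp v$ with $\zeta^j_j=1-p_j$. Hence $\mathcal L^{NA}\to0$ as $\eta\to0$. Minimizing (4.2) at $\eta=0$ shows that, uniformly on $\Delta$,
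$$\mathcal L^\lambda\xrightarrow[\eta\to0]{}\frac{(v\cdot\hat\lambda)^2}{\sum_j\beta_j\lambda_j^2+q(\lambda)/\sigma^2}\xrightarrow[\sigma\to\infty]{}\frac{(v\cdot\hat\lambda)^2}{\sum_j\beta_j\lambda_j^2}.\tag{4.3}$$
Let $e_i$ be the $i$th basis vector. The vector $\Theta Pe_i=e_i+R_P\theta$ has nonnegative entries, so we may let $v$ tend to it. Then $v\cdot\hat\lambda\to\lambda_i$ uniformly. ∎

*Proof of Theorem 4.1.* The two lemmas and the identity
$$\beta_i\phi_{i,\beta}=1-\sum_{j\ne i}\beta_j\phi_{j,\beta}$$
give $\phi_{i,\beta}\in\mathcal K$. The closed vector space $\mathcal K\cap(-\mathcal K)$ therefore contains
$$\sum_i\phi_{i,\beta}(\lambda)=\frac1{\beta\cdot y(\lambda)},\qquad y_j(\lambda):=\frac{\lambda_j^2}{|\lambda|^2}.$$
It also contains all derivatives of this function with respect to $\beta$, because the difference quotients converge uniformly in $\lambda$. At $\beta=\mathbf 1$ these derivatives are nonzero multiples of the monomials in $y(\lambda)$, and every monomial occurs.

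The map $y$ is injective on $\Delta$. By the Stone–Weierstrass theorem, $\mathcal K$ contains every continuous function. Choose blocks whose average gain is within $\varepsilon/2$ of $\psi$, and apply Proposition 4.1. ∎

**Interpretations.**

(i) Lemma 4.1 isolates the benefit of cooperation: the Agent who bears a risk need not be the one who is motivated by it. Lemma 4.2 isolates its cost: the Planner manipulates the benchmarks used for relative performance evaluation. These are the two effects studied in [9, 11]. Combined over time, they produce any dependence on $\lambda$.

(ii) One block already shows that the constant in Corollary 3.1 is optimal. Take $R_P=0$ and $v=\beta=\mathbf 1$ in (4.3), so that $c_0=0$ and $\hat\lambda=\lambda$. Letting $T\to0$, then $\eta\to0$, then $\sigma\to\infty$, we get
$$\frac{V(\lambda)}{V^{NA}}\longrightarrow1-\frac1{N|\lambda|^2}\qquad\text{uniformly on }\Delta^\circ.$$
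In this limit the equal-weight Planner destroys the whole surplus. The extreme Planners are the best ones, and they keep the fraction $1-1/N$.

## 5 Conclusion

The ranking of Planners found in [14] does not extend to risk-averse Agents, however small their risk aversion. For a risk-neutral Principal, the only restriction on the continuous limits of the normalized value comes from the surplus of the Agents whom the Planner almost ignores. This restriction yields the optimal factor $1-1/N$.

Two questions are left open. The first is to find the analogue of Theorem 3.1 for a risk-averse Principal, whose first best is no longer a sum over the Agents. The second is to bound the number of blocks needed in Theorem 4.1 in terms of $\varepsilon$ and the regularity of $\psi$.

## A Incentive conditions and stopped contracts

Let $\mathcal H_j(t,z,a)=z\cdot B_j(t)a-k_j(a)$, and let $\hat a_j(t,z)$ be its maximizer over $A_j$. By strong convexity, $\hat a_j$ is unique and Lipschitz in $z$, and $\hat a_j(t,0)=0$.

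By the Cauchy–Schwarz inequality and the exponential moments of actions, each density $d\mathbb P^a/d\mathbb P$ and its inverse have all moments. So the property of having all moments does not depend on the measure. For any pair $(\xi,a)$, martingale representation gives
$$U_j(\xi^j)-K^j(a)=J^j(\xi,a)+\int_0^TZ^j_t\cdot\Sigma\,dW^a_t,\tag{A.1}$$
where $\int_0^T|Z^j_t|^2dt$ has all moments. Put $Z^\lambda=\sum_j\lambda_jZ^j$. The next lemma is the usual martingale characterization (see [17, 5, 14]), which we prove for completeness.

**Lemma A.1.** *The action $a$ is optimal for the Planner $\lambda\in\Delta^\circ$ if and only if $a^j=\hat a_j(t,Z^\lambda/\lambda_j)$ a.e. for all $j$. It is a Nash equilibrium if and only if $a^j=\hat a_j(t,Z^j)$ a.e. for all $j$.*

*Proof.* Taking expectations in (A.1) under another action $a'$ gives
$$J^j(\xi,a')-J^j(\xi,a)=\mathbb E^{a'}\int_0^T\Big(Z^j\cdot\big(b(t,a')-b(t,a)\big)-k_j(a'^j)+k_j(a^j)\Big)dt.$$
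The $\lambda$-weighted sum of the integrands is
$$\sum_j\lambda_j\big[\mathcal H_j(t,Z^\lambda/\lambda_j,a'^j)-\mathcal H_j(t,Z^\lambda/\lambda_j,a^j)\big].$$
If only Agent $j$ deviates, his integrand is $\mathcal H_j(t,Z^j,a'^j)-\mathcal H_j(t,Z^j,a^j)$. This proves sufficiency in both cases.

Conversely, suppose that $a^j$ differs from the relevant maximizer $\hat a^j$ on a set of positive measure. Replace it by $a^j+(\hat a^j-a^j)/(1+|\hat a^j-a^j|)$. This bounded perturbation is still an action, and by concavity it is a strict improvement. ∎

**Stopped contracts.** Let $z^1,\dots,z^N$ be deterministic and piecewise constant. Let $\bar a$ be the response to $z$ given by either formula of Lemma A.1, and choose $r>0$ with $K^j(\bar a)+r<\sup U_j$ for all $j$. Define
$$M^j_t=\int_0^tz^j\cdot\big(dX_s-b(s,\bar a_s)ds\big),\qquad\tau=T\wedge\inf\{t:\max_j|M^j_t|\ge r\},$$
$$\xi^j=U_j^{-1}\Big(\int_0^\tau k_j(\bar a^j_t)dt+M^j_\tau\Big),\qquad a=\bar a\,1_{[0,\tau]}.\tag{A.2}$$
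These wages are well defined and bounded, since $U_j(\mathbb R)=(-\infty,\sup U_j)$. Identity (A.1) holds with $J^j=0$ and $Z^j=z^j1_{[0,\tau]}$. So $(\xi,a)$ is feasible and satisfies the chosen incentive condition. By Chebyshev's inequality,
$$\mathbb P^a(\tau<T)\le r^{-2}\sum_j\int_0^T|\Sigma^\top z^j|^2dt.\tag{A.3}$$

## B Technical proofs of Section 3

### Proof of Proposition 3.1

For $m\in[0,1]$ let $\kappa_j(m)=\int_0^Tk_j(\hat a_j(t,m\ell))dt$. This function is continuous and vanishes at $0$. The map $x\mapsto U_j(x)-\kappa_j(U_j'(x))$ is nonpositive at $0$. It is positive for large $x$, because either $U_j\to\infty$ or $U_j'\to0$. Let $\xi_j^*\ge0$ be a zero of this map, and set
$$m_j=U_j'(\xi_j^*),\qquad F_j=\int_0^T\ell\cdot B_j(t)\hat a_j(t,m_j\ell)\,dt-\xi_j^*.$$

Concavity gives $\xi^j\ge\xi_j^*+(U_j(\xi^j)-\kappa_j(m_j))/m_j$. Every feasible pair therefore satisfies
$$\mathbb E^a\Big[\int_0^T\ell\cdot B_ja^jdt-\xi^j\Big]\le\frac1{m_j}\mathbb E^a\int_0^T\mathcal H_j(t,m_j\ell,a^j)dt+\frac{\kappa_j(m_j)}{m_j}-\xi_j^*\le F_j.$$
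Equality holds for the wages $\xi_j^*$ and the actions $\hat a_j(t,m_j\ell)$. Hence $V^{FB}=\sum_jF_j$. The null pair shows that $F_j\ge0$.

Now let $\lambda\in\Delta$ and $S=\{j:\lambda_j=0\}$, and pick $i\notin S$. Let $\lambda^\eta\in\Delta^\circ$ be proportional to the vector with entries $\eta/m_j$ for $j\in S$ and $\lambda_j$ for $j\notin S$. Then $\lambda^\eta\to\lambda$ as $\eta\to0$.

Take $z^i=\eta\ell/\lambda_i$ and $z^j=0$ for $j\ne i$. The response of the Planner $\lambda^\eta$ is $\hat a_j(t,m_j\ell)$ for $j\in S$. For $j\notin S$ it is $\hat a_j(t,\eta\ell/\lambda_j)$, which tends to $0$.

Fix $r>0$ with $U_j(\xi_j^*)+2r<\sup U_j$ for all $j$, and use (A.2) for small $\eta$. By (A.3), $\mathbb P^a(\tau<T)\to0$, and $M^j_\tau\to0$ in mean square. The wages are uniformly bounded. They converge in law to $\xi_j^*$ for $j\in S$ and to $0$ otherwise. So $J^P\to\sum_{j\in S}F_j$. ∎

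### Proof of Theorem 3.1

**(i) implies (ii).** Take economies with errors $\varepsilon_n\to0$, and let $s^n_j=F_j/V^{FB}$ in the $n$th one. Proposition 3.1, the bound $V\le V^{FB}$ and the continuity of $\varphi$ give
$$\sum_{j:\,\lambda_j=0}s^n_j-\varepsilon_n\le\varphi(\lambda)\le1+\varepsilon_n\qquad\text{on }\Delta.$$
Any limit point of $(s^n)$ satisfies (ii).

**(ii) implies (i).** Fix $T>0$ and $\varepsilon\in(0,1)$. We write $|\cdot|_1$ for the $\ell^1$ norm.

*Step 1: splitting $\varphi$ among the Agents.* Choose $\delta\in(0,1/(2N))$ such that $\varphi$ varies by at most $\varepsilon$ over $\ell^1$ distances at most $4N\delta$. Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,\delta]$ and to $0$ on $[2\delta,1]$. Put $\underline\varphi(\lambda)=\sum_js_j\chi(\lambda_j)$.

Given $\lambda$, move the mass of all coordinates smaller than $2\delta$ to the largest coordinate. Applying (ii) at the resulting point shows that $\underline\varphi(\lambda)\le\varphi(\lambda)+\varepsilon$. Define
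$$\varphi_j(\lambda)=\chi(\lambda_j)+(1-\chi(\lambda_j))\,\frac{(\varphi(\lambda)-\underline\varphi(\lambda))^+}{1-\underline\varphi(\lambda)+\varepsilon}.$$
These functions are continuous with values in $[0,1]$. The sum $\sum_js_j\varphi_j$ equals $\underline\varphi$ where $\varphi<\underline\varphi$, and lies in $[\varphi-\varepsilon,\varphi]$ elsewhere. Thus
$$\varphi_j(\lambda)=1\ \text{ if }\lambda_j\le\delta,\qquad\Big|\sum_js_j\varphi_j-\varphi\Big|\le\varepsilon.\tag{B.1}$$

*Step 2: the economy.* Let $L=2/\delta$. Choose $H\ge2$ such that each $\varphi_j$ varies by at most $\varepsilon$ over $\ell^1$ distances at most $2/H$. On $[0,L]^N$, define $f_j(0)=0$ and
$$f_j(y)=\min\Big(1,\frac{2|y|_1}\delta\Big)\Big(s_j\varphi_j\Big(\frac y{|y|_1}\Big)-H|y_j-1|\Big),\qquad\bar f_j(y)=s_j-H(y_j-1)^+.$$
The function $f_j$ is continuous, and $-HL\le f_j\le\bar f_j\le s_j$. Choose a polynomial $g_j$ with $g_j(0)=0$ and $|g_j-f_j|\le\varepsilon$ on $[0,L]^N$. Set
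$$A_j=\big\{(x,y)\in\mathbb R\times[0,L]^N:\ -HL-1\le x\le\bar f_j(y)+\varepsilon\big\},$$
$$k_j(x,y)=\frac\kappa2\Big(|y|^2+\gamma\,\big(x-g_j(y)\big)^2\Big).$$

The set $A_j$ is a compact polytope containing $0$ and the graph of $g_j$. The Hessian of $k_j/\kappa$ in the direction $(x',y')$ is
$$|y'|^2+\gamma(x'-\nabla g_j\cdot y')^2-\gamma(x-g_j)\,y'\cdot\nabla^2g_j\,y'.$$
Fix $\gamma>0$ so small that the last term is at most $|y'|^2/2$ in absolute value on $A_j$. Then $k_j$ is strongly convex on $A_j$.

Index the coordinates of $\mathbb R^{N+1}$ by $0,\dots,N$, and take
$$B_j=I,\qquad\ell=(1,0,\dots,0)^\top,\qquad\Sigma=\operatorname{diag}(\sigma,1,\dots,1).$$
With $a^j=(x^j,y^j)$, the revenue has drift $\sum_jx^j$. We will choose $\kappa$ in Step 3 and $\sigma$ in Step 5. Feasibility gives $\mathbb E^a\xi^j\ge\mathbb E^aU_j(\xi^j)\ge0$, so
$$V^{FB}\le T(1+N\varepsilon).\tag{B.2}$$

*Step 3: lower bounds.* For $w\in[0,\infty)^N$ we have $\hat a_j(t,\kappa(0,w))=(g_j(y),y)$, where $y=\min(w,L)$ coordinatewise.

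For the Planner $\lambda\in\Delta^\circ$, take $z^j=\kappa(0,\lambda)$ for all $j$. Then $y^j=\min(\lambda/\lambda_j,L)$ and $y^j_j=1$. If no coordinate is truncated, $y^j/|y^j|_1=\lambda$. Otherwise both $\lambda_j$ and $y^j_j/|y^j|_1$ are at most $1/L\le\delta$. In both cases $f_j(y^j)=s_j\varphi_j(\lambda)$.

For Nash play, take $z^j=\kappa(0,y^j)$, where $y^j_j=1$ and $y^j_l=L$ for $l\ne j$. Then $f_j(y^j)=s_j$.

Use (A.2) with a fixed $r$ such that $2r<\min_j\sup U_j$. As $\kappa\to0$, both $\mathbb P^a(\tau<T)$ and $\mathbb E^a|\xi^j|$ tend to $0$. This is uniform in $\lambda$ and $\sigma$, since the costs are $O(\kappa)$ and the sensitivities are $O(\kappa)$ with no component on $X^0$. We can therefore fix $\kappa$ so that, for all $\lambda\in\Delta^\circ$ and $\sigma>0$,
$$V(\lambda)\ge T\big(\varphi(\lambda)-(N+2)\varepsilon\big),\qquad V^{NA}\ge T\big(1-(N+1)\varepsilon\big).\tag{B.3}$$

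*Step 4: a static inequality.* For $\lambda\in\Delta$, $a\in A$, $i\ne j$ and $1\le l\le N$, set
$$t_{ijl}=\min\big(L-y^j_l,\ (\lambda_iy^i_l-\lambda_jy^j_l)^+\big),\qquad D(\lambda,a)=\sum_{i\ne j,\;l}t_{ijl}^2+\sum_j\lambda_j\big(x^j-g_j(y^j)\big)^2.$$
We claim that
$$D(\lambda,a)=0\quad\Longrightarrow\quad\sum_jx^j\le\varphi(\lambda)+(N+2)\varepsilon.\tag{B.4}$$

Assume $D(\lambda,a)=0$. Then, for all $i,j,l$,
$$y^j_l<L\quad\Longrightarrow\quad\lambda_iy^i_l\le\lambda_jy^j_l.\tag{B.5}$$
Put $\tilde x^j=f_j(y^j)$ if $\lambda_j>0$, and $\tilde x^j=\bar f_j(y^j)$ if $\lambda_j=0$. Then $x^j\le\tilde x^j+\varepsilon$. By (B.1), it suffices to prove
$$\sum_j\tilde x^j\le\sum_js_j\varphi_j(\lambda)+\varepsilon.\tag{B.6}$$
Let $\mathcal I=\{i:\lambda_i>\delta\}$. For $j\notin\mathcal I$ we have $\tilde x^j\le s_j=s_j\varphi_j(\lambda)$. So (B.6) is immediate unless $\sum_j\tilde x^j>0$ and $\tilde x^n>0$ for some $n\in\mathcal I$. We assume both.

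Since $\tilde x^n>0$ and $H\ge2$, we have $y^n_n>1/2$. By (B.5), each $j$ satisfies either $y^j_n=L$ or $y^j_n\ge\lambda_ny^n_n\ge\delta/2$. The first factor in $f_j(y^j)$ thus equals $1$ for every $j$.

Since $\sum_j\tilde x^j>0$ and $\sum_js_j=1$, it follows that $H|y^j_j-1|<1$ when $\lambda_j>0$, and $H(y^j_j-1)^+<1$ when $\lambda_j=0$. In particular $y^j_j<3/2$ for all $j$. The vector $w=(\lambda_jy^j_j)_j$ satisfies $|w-\lambda|_1\le1/H$.

Let $i\in\mathcal I$ and let $j$ be arbitrary. Since $y^j_j<L$, (B.5) gives $\lambda_iy^i_j\le w_j$. Hence $y^i_j\le3/(2\delta)<L$, and (B.5) also gives the reverse inequality. Thus $\lambda_iy^i=w$.

The point $y^i/|y^i|_1=w/|w|_1$ is within $2/H$ of $\lambda$, so $\tilde x^i\le s_i(\varphi_i(\lambda)+\varepsilon)$. Summing proves (B.6), and hence (B.4).

From now on, $c$ denotes constants independent of $\lambda$, $\sigma$ and the contract. The function $D$ is continuous on the compact set $\Delta\times A$. By (B.4), it is bounded away from $0$ on the closed subset where $\sum_jx^j\ge\varphi(\lambda)+(N+3)\varepsilon$. Therefore
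$$\sum_jx^j\le\varphi(\lambda)+(N+3)\varepsilon+c\,D(\lambda,a)\qquad\text{on }\Delta\times A.\tag{B.7}$$

*Step 5: the upper bound over all contracts.* Let $(\xi,a)$ be feasible, with $a$ optimal for the Planner $\lambda\in\Delta^\circ$. We may assume $J^P\ge0$. By Lemma A.1, $a_t$ maximizes $Z^\lambda_t\cdot\sum_ja^j-\sum_j\lambda_jk_j(a^j)$ over $A$, almost everywhere.

Compare $a_t$ with the point obtained by transferring $t_{ijl}$ from $y^i_l$ to $y^j_l$ and then setting $x^m=g_m(y^m)$ for every $m$. This point lies in $A$ and has the same $\sum_my^m$. Since $\lambda_i+\lambda_j\le1$, its weighted cost is smaller by at least
$$\frac\kappa2\Big(t_{ijl}^2+\gamma\sum_m\lambda_m\big(x^m-g_m(y^m)\big)^2\Big),$$
evaluated at $a_t$. The change in $\sum_mx^m$ is bounded. Writing $Z^{\lambda,0}$ for the coordinate $0$ of $Z^\lambda$, we obtain
$$D(\lambda,a_t)\le c\,|Z^{\lambda,0}_t|.\tag{B.8}$$

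Next, $J^P\ge0$ gives $0\le\mathbb E^aU_j(\xi^j)\le\mathbb E^a\xi^j\le T(1+N\varepsilon)$. Since $\rho_j>0$, we have $U_j(1)<1$. By concavity, $U_j(x)\le U_j(1)x$ for $x\ge1$, and hence
$$U_j(x)^+\le x^+\le1+\frac{x-U_j(x)}{1-U_j(1)}\qquad\text{for all }x\in\mathbb R.$$
Therefore $\mathbb E^a|U_j(\xi^j)|\le2\mathbb E^aU_j(\xi^j)^+\le c$. The costs are bounded, so by (A.1) the martingale $M=\int_0^\cdot Z^\lambda\cdot\Sigma\,dW^a$ satisfies $\mathbb E^a|M_T|\le c$.

Let $\tau=T\wedge\inf\{t:|M_t|\ge\sqrt\sigma\}$. Doob's inequality and Itô's isometry give
$$\mathbb P^a(\tau<T)\le\frac c{\sqrt\sigma},\qquad\sigma^2\,\mathbb E^a\int_0^\tau|Z^{\lambda,0}_t|^2dt\le\sigma.$$
Use (B.8) before $\tau$ and the boundedness of $D$ after $\tau$. This yields $\mathbb E^a\int_0^TD(\lambda,a_t)dt\le c/\sqrt\sigma$. By (B.7), for $\sigma$ large enough,
$$V(\lambda)\le T\big(\varphi(\lambda)+(N+4)\varepsilon\big)\qquad\text{for all }\lambda\in\Delta^\circ.$$
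Since $V^{NA}\le V^{FB}$ and $\varepsilon$ is arbitrary, this bound together with (B.2) and (B.3) proves (i) and the additional properties. ∎

## C Technical proofs of Section 4

### Proof of Proposition 4.1

On each block, let $\bar z$ maximize $g(z,a^\bullet(z))$, and let $\bar a=a^\bullet(\bar z)$. We regard $\alpha,C,\bar z,\bar a$ and $h^\bullet$ as step functions of time. Comparison with $z=0$ gives
$$|\alpha-\bar a|^2+\sum_{j=0}^N\rho_j|\bar z^j|_C^2\le|\alpha|^2+R_P|\mathbf 1|_C^2.$$
So $\bar z$ and $\bar a$ are bounded independently of $\bullet$ and $T$, and all the estimates below are uniform in $\bullet$.

The first-order condition is
$$(\alpha-\bar a)\cdot a^\bullet(z)=\sum_{j=1}^N(\rho_j\bar z^j-R_P\bar z^0)\cdot Cz^j\qquad\text{for all }z.\tag{C.1}$$
Taking $z=\bar z$ yields
$$h^\bullet=\frac12|\bar a|^2+\frac12\sum_{j=0}^N\rho_j|\bar z^j|_C^2-R_P\,\bar z^0\cdot C\mathbf 1.\tag{C.2}$$
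We write $\pi=\mathbf 1\cdot X_T-\sum_j\xi^j$ for the wealth of the Principal.

*Upper bound.* Let $(\xi,a)$ be feasible and satisfy the incentive condition of $\bullet$. By Lemma A.1, $a=a^\bullet(Z)$. For a small $r>0$, define
$$Y^j=\int_0^\cdot\bar z^j\cdot\Sigma\,dW^a\quad(0\le j\le N),\qquad\tau=T\wedge\inf\{t:\max_j|Y^j_t|\ge r\}.$$
Then $\mathbb P^a(\tau<T)\le cT/r^2$. We use the multipliers
$$\mu^0=-R_PY^0_\tau,\qquad\mu^j=\mu^0+\rho_jY^j_\tau\quad(1\le j\le N),$$
which are centred and bounded by $cr$.

By Assumption 2.1, $\sup_x\{U_j(x)-(1+y)x\}=y^2/(2\rho_j)+o(y^2)$ as $y\to0$. The same holds for $U_P$, with $\rho_0$, if $R_P>0$. There is thus a deterministic $\omega(r)\ge0$, tending to $0$ with $r$, such that
$$U_P(\pi)\le(1+\mu^0)\pi+\big(\tfrac{\rho_0}2+\omega(r)\big)(Y^0_\tau)^2,$$
$$(1+\mu^j)U_j(\xi^j)\le(1+\mu^0)\xi^j+\big(\tfrac{\rho_j}2+\omega(r)\big)(Y^j_\tau)^2.$$
The first inequality is trivial if $R_P=0$. Adding these inequalities eliminates the wages from the right-hand side:
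$$U_P(\pi)+\sum_{j=1}^N(1+\mu^j)U_j(\xi^j)\le(1+\mu^0)\,\mathbf 1\cdot X_T+\sum_{j=0}^N\big(\tfrac{\rho_j}2+\omega(r)\big)(Y^j_\tau)^2.\tag{C.3}$$

By (A.1), feasibility, Itô's isometry and (C.1),
$$\sum_{j=1}^N\mathbb E^a\big[(1+\mu^j)(U_j(\xi^j)-K^j(a))\big]\ge\mathbb E^a\int_0^\tau(\alpha-\bar a)\cdot a_t\,dt.$$
Taking expectations in (C.3) therefore gives
$$\begin{aligned}J^P\le{}&\mathbb E^a\int_0^T\Big[(1+\mu^0)\alpha\cdot a_t-\frac12\sum_{j=1}^N(1+\mu^j)(a^j_t)^2-1_{t\le\tau}(\alpha-\bar a)\cdot a_t\Big]dt\\&+\mathbb E^a\int_0^\tau\Big[\sum_{j=0}^N\big(\tfrac{\rho_j}2+\omega(r)\big)|\bar z^j|_C^2-R_P\,\bar z^0\cdot C\mathbf 1\Big]dt.\end{aligned}$$
Maximizing over $a_t\in\mathbb R^N$ shows that the first integrand is at most $|\bar a|^2/2+cr$ for $t\le\tau$, and at most $c$ for $t>\tau$. By (C.2),
$$\frac{V^\bullet}T\le\frac1T\int_0^Th^\bullet dt+c\Big(r+\omega(r)+\frac T{r^2}\Big).$$
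It remains to let $T\to0$ and then $r\to0$.

*Lower bound.* Use the stopped contract (A.2) for $\bar z$, with a fixed $r$ such that $2r<\min_j\sup U_j$. Let $a$ and $\tau$ now be those of (A.2), and define $Y^j$ as above under this action. Then $M^j_\tau=Y^j_\tau$ and $\mathbb P^a(\tau<T)=O(T)$. All norms below are taken under $\mathbb P^a$.

For small $T$, the variable $u^j=U_j(\xi^j)$ lies in $[-r,2r]$, and $\|u^j\|_{L^m}=O(\sqrt T)$ for every finite $m$. Since $U_j^{-1}(u)=u+\rho_ju^2/2+o(u^2)$, we obtain
$$\mathbb E^a\pi=\int_0^T\Big(\alpha\cdot\bar a-\frac12|\bar a|^2-\frac12\sum_{j=1}^N\rho_j|\bar z^j|_C^2\Big)dt+o(T).$$
Both $\xi^j-Y^j_\tau$ and $Y^j_\tau-Y^j_T$ are $O(T)$ in $L^2$. So $\|\pi-Y^0_T\|_{L^2}=O(T)$, and
$$\mathbb E^a\pi^2=\int_0^T|\bar z^0|_C^2dt+o(T).$$
Finally, $\|\pi\|_{L^6}=O(\sqrt T)$, and $\pi$ is a uniformly bounded variable plus a centred Gaussian of variance $O(T)$. Hence $\mathbb E^a[|\pi|^3e^{R_P|\pi|}]=O(T^{3/2})$. Taylor's formula gives
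$$J^P=\mathbb E^a\pi-\frac{R_P}2\mathbb E^a\pi^2+o(T)=\int_0^Th^\bullet dt+o(T).\qquad∎$$
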